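\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}

\begin{document}

\title{\bf The Sharp Covering Principle: A Characterization of Admissible Gate-Keeping Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering principle of Li and Zhou controls the familywise error rate under a gate-keeping constraint by combining tests of overlapping sub-families. We turn this sufficient condition into a characterization that holds for every system of gates. The principle is valid for a list of sub-families if and only if each set shattered by the permitted rejection sets lies in one of them, and otherwise we find its exact worst-case error rate. We replace its decision rule by a uniformly more powerful one that no valid rule improves. For procedures based on $p$-values, we prove that the admissible gate-keeping procedures correspond one-to-one to the lists of admissible sub-family tests that agree on their overlaps. Versions for the $k$-familywise error rate are included. As applications, we list all admissible procedures under arbitrary dependence for two standard designs, and construct for every design an admissible procedure with the best possible Bonferroni threshold.
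\end{abstract}

\section{Introduction}

A clinical trial often allows a secondary claim only after certain primary claims have been made. There are three common ways to respect such gates while controlling the familywise error rate (FWER). The first builds them into the local tests of a closed testing procedure (Marcus et al., 1976), as in tree-structured and mixture gate-keeping (Dmitrienko et al., 2007; Dmitrienko and Tamhane, 2013). The second passes the significance level from rejected hypotheses to their successors (Bretz et al., 2009; Goeman and Solari, 2010; Meijer and Goeman, 2015). The third is the covering principle of Li and Zhou (2017, 2018), which splits the family into overlapping sub-families and accepts any valid test on each. Their theorem treats one gate, is applied recursively when there are several, and asserts error control only.

Optimality has mostly been studied without gates. Every admissible procedure is a consonant closed test (Sonnemann, 2008; Romano et al., 2011). Goeman et al. (2021) characterize admissible bounds on false discovery proportions through admissible local tests, for procedures defined on all finite families at once, and also discuss the FWER. Holm-type procedures are optimal among step-down procedures (Gordon and Salzman, 2008; Li and Guo, 2026). Vovk et al. (2022) study admissible tests of one intersection hypothesis under arbitrary dependence. Recent closure principles cover the false discovery rate (Xu et al., 2025) and the $k$-FWER (Guo and He, 2026). To our knowledge, no earlier result determines which sub-families a system of gates requires, or which procedures are admissible among those that respect it.

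In this article we answer both questions. The validity of our rules rests on a familiar closed testing idea: hypotheses blocked by others can be dropped from an intersection (Dmitrienko et al., 2007; see also Meinshausen, 2008, and Hartog and Lei, 2025). The new results are the converses and the optimality statements. Section \ref{S:cp} states the main theorems. Section \ref{S:app} applies them to gate-keeping designs and examines the cost of computation. Section \ref{S:end} discusses their scope. All proofs are in the Appendix.

\section{The Sharp Covering Principle}\label{S:cp}

Let $N=\{1,\dots,n\}$ index the null hypotheses $H_1,\dots,H_n$, and fix $0<\alpha<1$. We identify a multiple test $\phi$ with the set of indices it rejects, so that $\phi_i=1$ means $i\in\phi$. Let $\Phi_\alpha(D)$ be the class of multiple tests on $D\subseteq N$ that strongly control the FWER at level $\alpha$.

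A \emph{gate} is a pair $(I,J)$ of disjoint nonempty subsets of $N$. It requires the rejection regions to satisfy $\bigcup_{i\in I}R_i\subseteq\bigcup_{j\in J}R_j$. Fix any collection of gates. A set $F\subseteq N$ is \emph{permitted} if, for every gate, $F\cap I\ne\emptyset$ implies $F\cap J\neq\emptyset$. The class $\F$ of permitted sets contains $\emptyset$ and $N$ and is closed under unions. Hence every $A\subseteq N$ has a largest permitted subset $A^\circ$. It is found by repeatedly deleting $I$ whenever the current set misses $J$.

Call $B\subseteq N$ \emph{free} if for each $b\in B$ there is $F_b\in\F$ with $F_b\cap B=\{b\}$. By taking unions, this says that every pattern of decisions on $B$ is consistent with the gates. The largest size $d$ of a free set is therefore the Vapnik--Chervonenkis dimension of $\F$.

A \emph{decomposition} is a list $D_1,\dots,D_m$ of nonempty sets with union $N$. It is \emph{sufficient} if every free set lies in some $D_l$. A \emph{rule} $c$ maps each array $x=(x_1,\dots,x_m)$ of sets $x_l\subseteq D_l$ to a permitted set. Its \emph{size} is the supremum of the FWER of $c(\phi^1,\dots,\phi^m)$ over all statistical models and all $\phi^l\in\Phi_\alpha(D_l)$. It is \emph{valid} if its size is at most $\alpha$. It is \emph{faithful} if $c(F\cap D_1,\dots,F\cap D_m)\supseteq F$ for all $F\in\F$, that is, if it never overrules a permitted decision on which all sub-families agree.

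We use two rules. The \emph{covering rule} is
\begin{equation}\label{C}
C(x)=\{i:\ i\in x_l \text{ for every } l \text{ with } i\in D_l\}^\circ .
\end{equation}
For a sufficient decomposition and a free set $B$, let $\sigma(B)$ be the first $l$ with $B\subseteq D_l$. The \emph{ordered covering rule} is
\begin{equation}\label{Cstar}
C^*(x)=\{i:\ x_{\sigma(B)}\cap B\ne\emptyset \text{ for every free } B\ni i\}^\circ .
\end{equation}
Inclusions between rules, and between tests, are understood pointwise.

\begin{theorem}[Sharp covering principle]\label{Th1}
Fix any gates and any decomposition.

(a) A valid faithful rule exists if and only if the decomposition is sufficient. More precisely, the smallest size of a faithful rule is $\min(1,\kappa\alpha)$, and $C$ attains it, where
\[
\kappa=\max\Big\{\sum_{b\in B}y_b:\ B\text{ free},\ y\in[0,\infty)^B,\ \sum_{b\in B\cap D_l}y_b\le1\text{ for all }l\Big\}.
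\]
We have $\kappa=1$ for sufficient decompositions and $\kappa>1$ for all others. If all $|D_l|\le s$, then $\kappa\ge d/s$.

(b) For a sufficient decomposition, $C^*$ is valid and $C^*\supseteq C$. Moreover $C^*\neq C$ whenever two sub-families overlap.

(c) For a sufficient decomposition, the only valid rule containing $C^*$ is $C^*$.
\end{theorem}

By part (a), the maximal free sets form the unique finest sufficient decomposition. No recursion is needed to define it, and no faithful rule can reduce the dimension below $d$ without inflating the error rate. After the sub-families have been ordered in advance and tested, the rule of part (b) runs as follows.

\emph{Step 1}. For each nonempty free set $B$, consult the first sub-family that contains it. If that test rejects nothing in $B$, retain all hypotheses in $B$.

\emph{Step 2}. Among the remaining hypotheses, reject the largest permitted set.

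Consider a single gate $(I,J)$. A set is free exactly when it misses $I$ or omits a member of $J$. So the maximal free sets are $N\setminus I$ and $N\setminus\{j\}$, $j\in J$. With tests $\phi^I$ and $\phi^j$ on these sets, the validity of $C$ is Theorem 1 of Li and Zhou (2017). Now put $N\setminus I$ first and order the other sub-families by $j$. A free set $B$ that meets $I$ is then assigned to $N\setminus\{j\}$ with $j=\min(J\setminus B)$, and (\ref{Cstar}) becomes
\begin{equation}\label{single}
\psi_i=\begin{cases}
\displaystyle\min\Big(\min_{j\in J\setminus\{i\}}\max(\phi_i^j,g^j),\ \phi_i^I\Big), & i\notin I,\\[2mm]
\displaystyle\min\Big(\min_{j\in J}\max(\phi_i^j,g^j),\ \max_{j\in J}\psi_j\Big), & i\in I,
\end{cases}
\qquad
g^j=\max\Big(\max_{h\in J,\,h<j}\phi^j_h,\ \min_{h\in I}\phi^j_h\Big).
\end{equation}
Empty maxima are $0$ and empty minima are $1$. The original rule is obtained by replacing every $g^j$ with $0$. The extra rejections require no extra assumption.

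Theorem \ref{Th1} takes the sub-family tests as given. We next ask how to choose them, and whether some other method could do better. Let $\Q$ be a nonempty class of copulas on $[0,1]^N$. For $T\subseteq D\subseteq N$, a random vector $p\in[0,1]^D$ is \emph{null on $T$} if it can be coupled with a vector $u$, whose law is in $\Q$, so that $p_i\ge u_i$ for all $i\in T$. Its other coordinates are unrestricted. When $\Q$ contains all copulas, which we call \emph{arbitrary dependence}, this just means $P(p_i\le t)\le t$ for all $i\in T$ and $t\in[0,1]$. Other choices are the independence copula or a given normal copula.

A \emph{procedure on $D$} is a Borel map $\phi:[0,1]^D\to\{F\cap D:F\in\F\}$. If $D$ is free, its values are unconstrained. It has \emph{level $\alpha$} if $P(\phi(p)\cap T\neq\emptyset)\le\alpha$ for every $T\subseteq D$ and every $p$ null on $T$. It is \emph{admissible} if it has level $\alpha$ and no other level $\alpha$ procedure on $D$ contains it. Its \emph{restriction} to $A\subseteq D$ is
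\[
\phi|_A(p_A)=\phi(p_A,0)\cap A,
\]
where the coordinates outside $A$ are set to zero. Procedures $\phi^l$ on $D_l$ are \emph{compatible} if $\phi^l$ and $\phi^h$ have the same restriction to $D_l\cap D_h$ for all $l,h$. Finally, a procedure $\psi$ on $N$ \emph{has threshold $t$} if $\psi(p)\supseteq\{i:p_i\le t\}^\circ$ for all $p$.

\begin{theorem}[Admissible procedures]\label{Th2}
Fix any gates, any $\Q$ and any sufficient decomposition.

(a) Every admissible procedure $\psi$ on $N$ equals $C(\psi|_{D_1},\dots,\psi|_{D_m})$.

(b) Let $\phi^l$ be level $\alpha$ procedures on $D_l$. Then $C(\phi^1,\dots,\phi^m)$ is admissible if and only if the $\phi^l$ are admissible and compatible. In that case its restriction to $D_l$ is $\phi^l$.

(c) Assume arbitrary dependence, or that every copula in $\Q$ has a density. Then every level $\alpha$ procedure on $N$ is contained in an admissible one. If $\psi$ is admissible and has a positive threshold, then every level $\alpha$ procedure that contains $\psi$ Lebesgue-almost everywhere is contained in $\psi$.
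\end{theorem}

Thus $C$ is a bijection from compatible lists of admissible sub-family procedures onto admissible gate-keeping procedures. With the maximal free sets, each $\phi^l$ is an ordinary test without gates that sees only its own $p$-values, of which there are at most $d$. Under (c), any level $\alpha$ procedure that respects the gates, whether graphical, mixture or sequentially rejective, has this form or is uniformly improved by one that does. The last statement of (c) shows that admissibility with a positive threshold does not depend on conventions on null sets.

The characterization extends to the $k$-FWER, the probability of at least $k$ false rejections. Call $B$ \emph{$k$-free} if each $b\in B$ belongs to some $F_b\in\F$ with $|F_b\cap B|=k$. Call a procedure \emph{monotone} if $p\le q$ implies $\phi(p)\supseteq\phi(q)$.

\begin{theorem}\label{Th3}
Replace the FWER by the $k$-FWER throughout. A valid faithful rule exists if and only if every $k$-free set lies in some $D_l$. In that case $C$ is valid, and Theorem \ref{Th2}(a) and (b) hold within the class of monotone procedures. Every $k$-free set has at most $kd$ elements, and for all $k$ and $d$ some gates attain this bound.
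\end{theorem}

\section{Applications of the sharp covering principle}\label{S:app}

When $d\le2$, compatibility of admissible sub-family procedures is automatic, and Theorem \ref{Th2} gives an explicit list.

\begin{corollary}\label{Cor}
Assume arbitrary dependence and $d\le2$. For each free pair $\{a,b\}$ choose $w_{ab},w_{ba}\ge0$ with $w_{ab}+w_{ba}=1$. Put
\[
\psi(p)=\{a:\ p_a\le\alpha,\text{ and } (p_a\le w_{ab}\alpha\text{ or }p_b\le w_{ba}\alpha)\text{ for every free pair }\{a,b\}\}^\circ.
\]
These are exactly the admissible procedures, and different weights give different procedures.
\end{corollary}

Both designs studied by Li and Zhou (2017) are of this type.

\textbf{Example 1:} A secondary hypothesis $H_3$ may be rejected only together with $H_1$ or $H_2$. The maximal free sets are $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, so the admissible procedures are indexed by the cube $[0,1]^3$. For arbitrary tests of these pairs, (\ref{single}) reads as follows.

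\emph{Step 1}. For $j=1,2$, reject $H_j$ if it is rejected in $\{1,2\}$ and the test of $\{j,3\}$ rejects anything.

\emph{Step 2}. Reject $H_3$ if Step 1 made a rejection, $H_3$ is rejected in $\{2,3\}$, and the test of $\{1,3\}$ rejects anything.

For instance, let $\alpha=0.05$ and $p=(0.04,0.01,0.01)$. Use Holm's test on $\{1,2\}$ and Bonferroni's on the other pairs. The original rule retains $H_1$, whereas (\ref{single}) rejects all three hypotheses.

\textbf{Example 2:} Two treatments are each tested on three ordered endpoints, so $R_5\subseteq R_3\subseteq R_1$ and $R_6\subseteq R_4\subseteq R_2$. The maximal free sets are the nine pairs with one odd and one even index. Li and Zhou reach these pairs by recursion. Theorem \ref{Th1} shows that none can be omitted. Corollary \ref{Cor} shows that the admissible procedures are indexed by $[0,1]^9$, with no constraint linking the nine weights.

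For general gates we use step-down tests on the maximal free sets. Under arbitrary dependence put $t_B=\alpha/|B|$, as in Holm (1979). If $\Q$ consists of one copula with a positive density, let $t_B$ be the $\alpha$-quantile of $\min_{b\in B}u_b$, as in Westfall and Young (1993). Define
\begin{equation}\label{holm}
\psi^{\rm sd}(p)=\Big\{i:\ \min_{b\in B}p_b\le t_B\text{ for every free }B\ni i\Big\}^\circ .
\end{equation}
In the computational statements below, $\alpha$ is a fixed rational number, and the input is a list of gates and a rational vector $p$.

\begin{theorem}\label{Th4}
In both models $\psi^{\rm sd}$ is admissible for every system of gates. Under arbitrary dependence the following also hold.

(a) It has threshold $\alpha/d$, and no level $\alpha$ procedure has a larger threshold.

(b) It can be evaluated in polynomial time if every gate has $|J|=1$.

(c) Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm evaluates a level $\alpha$ procedure with threshold $\alpha/d$ for every system whose gates have $|J|=2$.

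(d) Let $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm evaluates a level $\alpha$ procedure with threshold $\alpha/(dn^{1-\epsilon})$ for every system of gates.
\end{theorem}

Part (b) covers every directed acyclic graph in which a hypothesis requires all its parents, although there may be exponentially many maximal free sets. Parts (c) and (d) apply to all procedures, however constructed. The exponent in (d) is best possible, since the Bonferroni procedure $\{i:p_i\le\alpha/n\}^\circ$ is easy to evaluate.

\section{Closing Remarks}\label{S:end}

The covering principle has been strengthened in three ways. First, its sub-families are determined by a necessary and sufficient condition for any system of gates. Second, its decision rule is replaced by a larger rule that cannot be enlarged further. Third, it is shown to produce every admissible procedure based on $p$-values, with an exact criterion for admissibility.

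These results have a definite scope. Our gates restrict decisions, and every configuration of true hypotheses is allowed. Logical relations among the hypotheses (Shaffer, 1986), or knowledge of the alternatives, may permit further gains. Admissibility refers to inclusion of rejection sets, so it does not choose among the admissible procedures. Finally, as with the original principle, a primary decision may depend on secondary $p$-values. Forbidding this is an additional constraint that we have not studied.

\section{Appendix}

We begin with a reduction of the set of true hypotheses. For $k=1$ it is the complementary form of the fact that minimal spanning sets of an intersection-closed class are shattered (Helmbold et al., 1990).

\begin{lemma}\label{L1}
Every $T\subseteq N$ contains a $k$-free set $B$ such that, for all $F\in\F$, $|F\cap T|\ge k$ implies $|F\cap B|\ge k$.
\end{lemma}

\emph{Proof.} Take a minimal $B\subseteq T$ for which the implication holds. For each $b\in B$, minimality gives $F\in\F$ with $|F\cap B|\ge k>|F\cap(B\setminus\{b\})|$. Then $b\in F$ and $|F\cap B|=k$. \hfill$\Box$

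We call $B$ a \emph{$k$-core} of $T$, or a \emph{core} when $k=1$. We also use the following consequence of (\ref{C}): for $F\in\F$,
\begin{equation}\label{adj}
F\subseteq C(x)\quad\Longleftrightarrow\quad F\cap D_l\subseteq x_l\ \text{ for all } l.
\end{equation}
In particular $C$ is faithful, and $C(x)\cap D_l\subseteq x_l$.

\subsection*{Proof of Theorem 1}

For lower bounds we use the following construction. Suppose a random array $X$ satisfies $P(X_l\cap B\ne\emptyset)\le\alpha$ for all $l$. Take the parameter space $2^N$ with $H_i=\{\theta:i\in\theta\}$. Let the observation have the law of $X$ when $\theta=B$, and be the array of empty sets otherwise. Then $\phi^l=X_l$ belongs to $\Phi_\alpha(D_l)$. So every rule $c$ has size at least $P(c(X)\cap B\ne\emptyset)$.

(a) Fix a model and a parameter value. Let $T$ index the true hypotheses, let $B$ be a core of $T$, and write $\psi=C(\phi^1,\dots,\phi^m)$. Let $\pi_b$ be the probability that $b$ is the smallest element of $\psi\cap B$. By Lemma \ref{L1} the FWER is $\sum_{b\in B}\pi_b$. By (\ref{adj}),
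\[
\sum_{b\in B\cap D_l}\pi_b\le P(\phi^l\cap B\neq\emptyset)\le\alpha .
\]
So $y=\pi/\alpha$ is feasible in the definition of $\kappa$, and $C$ has size at most $\min(1,\kappa\alpha)$.

Conversely, let $B$ and $y$ attain $\kappa$. Singletons are free, so $\kappa\ge1$. For each $b\in B$ let $X=(F_b\cap D_l)_l$ with probability $y_b\min(\alpha,1/\kappa)$, and otherwise let $X$ be the array of empty sets. Since $F_b\cap B=\{b\}$, we have $P(X_l\cap B\ne\emptyset)\le\alpha$. A faithful rule rejects $b$ on the $b$th array, so its size is at least $\min(1,\kappa\alpha)$.

If the decomposition is sufficient, one constraint reads $\sum_{b\in B}y_b\le1$, so $\kappa=1$. Otherwise some free $B$ lies in no $D_l$. Then $|B|\ge2$ and $y_b=1/(|B|-1)$ is feasible, so $\kappa>1$. If all $|D_l|\le s$, take $y_b=1/s$ on a free set of size $d$.

(b) Let $B$ be a core of the true set $T$. If $C^*(\phi^1,\dots,\phi^m)$ meets $T$, it meets $B$. By (\ref{Cstar}), $\phi^{\sigma(B)}$ then meets $B$, and this has probability at most $\alpha$. So $C^*$ is valid. If $i\in x_l$ whenever $i\in D_l$, then $i\in x_{\sigma(B)}\cap B$ for every free $B\ni i$. So $C\subseteq C^*$.

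Now let $i\in D_h\cap D_l$ with $h<l$. Put $x_l=D_l\setminus\{i\}$ and $x_g=D_g$ for $g\ne l$. A nonempty free set $B$ with $x_{\sigma(B)}\cap B=\emptyset$ would need $B=\{i\}$ and $\sigma(B)=l$, but $\sigma(\{i\})\le h$. Hence $C^*(x)=N$, whereas $i\notin C(x)$.

(c) Suppose $c\supseteq C^*$ and $c(x)\ne C^*(x)$. Since $c(x)$ is permitted, it meets a free set $B$ with $x_l\cap B=\emptyset$, where $l=\sigma(B)$. Put $x^l=x$. For $h\ne l$, let $x^h$ have $h$th entry $D_h\setminus B$ and $g$th entry $D_g$ for $g\ne h$. A nonempty free set $A$ with $x^h_{\sigma(A)}\cap A=\emptyset$ must satisfy $\sigma(A)=h$ and $A\subseteq B\cap D_h$.

Case I: $h>l$. Every $A\subseteq B$ has $\sigma(A)\le l$, so no such $A$ exists, and $C^*(x^h)=N$.

Case II: $h<l$. There is $b\in B\setminus D_h$. The set $F_b$ misses $B\cap D_h$, so it misses every such $A$. Hence $b\in F_b\subseteq C^*(x^h)$.

Thus for every $h=1,\dots,m$, the set $c(x^h)$ meets $B$, while the $h$th entry of $x^h$ does not. Choose $y\le1/m$ with $(m-1)y\le\alpha<my$. Select each $h$ with probability $y$ and put $X=x^h$; otherwise let $X$ be the array of empty sets. Each $X_g$ meets $B$ with probability at most $(m-1)y\le\alpha$. So $c$ has size at least $my>\alpha$. \hfill$\Box$

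\subsection*{Proof of Theorem 2}

Call a procedure \emph{maximal} if it is monotone, has level $\alpha$, and is contained in no other monotone level $\alpha$ procedure. We first prove (a) and (b) within the monotone class. For use in Theorem \ref{Th3}, Steps 1--4 are written for the $k$-FWER, assuming that every $k$-free set lies in some $D_l$.

\emph{Step 1: basic facts.} Restrictions preserve level $\alpha$, because $(p_A,0)$ is null on $T\subseteq A$ whenever $p_A$ is. The restrictions of a single procedure are compatible. If $\psi$ is monotone, then $\psi(p)\cap A\subseteq\psi|_A(p_A)$. So for monotone $\psi$ on $N$, (\ref{adj}) gives
\begin{equation}\label{unit}
\psi\subseteq C(\psi|_{D_1},\dots,\psi|_{D_m}).
\end{equation}
If the $\phi^l$ have level $\alpha$, so does $\psi=C(\phi^1,\dots,\phi^m)$. Indeed, take a $k$-core $B\subseteq D_l$ of $T$. By Lemma \ref{L1} and (\ref{adj}),
\begin{equation}\label{kvalid}
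|\psi\cap T|\ge k\ \Longrightarrow\ |\psi\cap B|\ge k\ \Longrightarrow\ |\phi^l\cap B|\ge k .
\end{equation}
Restrictions and $C$ also preserve monotonicity. Hence equality holds in (\ref{unit}) for maximal $\psi$, which is (a).

\emph{Step 2: restrictions of a maximal $\psi$ are maximal.} Let $\chi\supseteq\psi|_D$ be a monotone level $\alpha$ procedure on $D$. Fix $q\in[0,1]^D$ and choose $F\in\F$ with $F\cap D=\chi(q)$. Put $\psi'(p)=\psi(p)\cup F$ if $p\le(q,0)$, and $\psi'(p)=\psi(p)$ otherwise. This is a monotone procedure on $N$. Let $p$ be null on $T$.

Case I: $T\not\subseteq D$. The event $p\le(q,0)$ forces a true null $p$-value to vanish. So $\psi'(p)=\psi(p)$ almost surely.

Case II: $T\subseteq D$. Monotonicity of $\psi$ and $\chi$ gives $\psi'(p)\cap T\subseteq\chi(p_D)$.

In both cases the error probability is at most $\alpha$. Hence $\psi'=\psi$, and so $\chi(q)\subseteq\psi|_D(q)$.

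Now suppose that $\psi=C(\phi^1,\dots,\phi^m)$ is maximal and the $\phi^l$ are monotone of level $\alpha$. By (\ref{adj}), $\psi|_{D_l}\subseteq\phi^l$, and maximality of $\psi|_{D_l}$ forces equality. So the $\phi^l$ are maximal and compatible.

\emph{Step 3: zero $p$-values.} Let $\phi$ be maximal on $D$. Let $\phi'(q)$ be the union of all sets $F\cap D$, $F\in\F$, that lie in $\phi(q)\cup\{i:q_i=0\}$. This is a monotone procedure containing $\phi$. Almost surely it makes the same false rejections as $\phi$. Hence $\phi'=\phi$.

\emph{Step 4: sufficiency in (b).} Let the $\phi^l$ be maximal and compatible, and put $\psi=C(\phi^1,\dots,\phi^m)$. Fix $l$ and $q\in[0,1]^{D_l}$. Put $p=(q,0)$ and choose $F\in\F$ with $F\cap D_l=\phi^l(q)$. For any $h$, write $A=D_l\cap D_h$. Then
\[
F\cap A\subseteq\phi^l|_A(q_A)=\phi^h|_A(q_A)\subseteq\phi^h(p_{D_h}).
\]
All other members of $F\cap D_h$ have zero $p$-values, so Step 3 gives $F\cap D_h\subseteq\phi^h(p_{D_h})$. By (\ref{adj}), $F\subseteq\psi(p)$. Thus $\psi|_{D_l}\supseteq\phi^l$, and (\ref{adj}) also gives the reverse inclusion.

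If $\chi\supseteq\psi$ is monotone of level $\alpha$, then $\chi|_{D_l}\supseteq\phi^l$, so $\chi|_{D_l}=\phi^l$ for all $l$. By (\ref{unit}), $\chi\subseteq\psi$. Hence $\psi$ is maximal.

\emph{Step 5: for $k=1$, admissible and maximal are equivalent.} Work on any $D$. For a finite set $S$ of pairs $(q,F)$, where $q\in[0,1]^D$ and $F$ is a possible value of a procedure on $D$, define the monotone procedure
\[
\gamma_S(p)=\bigcup\{F:\ (q,F)\in S,\ p\le q\}.
\]
We claim:
\begin{equation}\label{box}
\text{if $\chi$ has level $\alpha$ and $F\subseteq\chi(q)$ for all $(q,F)\in S$, then $\chi\cup\gamma_S$ has level $\alpha$.}
\end{equation}
Let $p$ be null on $T$. If $\gamma_S(p)$ meets $T$, let $p'=q$ for the first pair $(q,F)\in S$ with $p\le q$ and $F\cap T\ne\emptyset$. Otherwise let $p'=p$. Then $p'\ge p$, so $p'$ is null on $T$. Whenever $\chi(p)\cup\gamma_S(p)$ meets $T$, so does $\chi(p')$. This proves (\ref{box}).

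If $\phi$ is admissible, apply (\ref{box}) with $\chi=\phi$ and $S=\{(q,\phi(q))\}$. It gives $\gamma_S\subseteq\phi$ for every $q$. So $\phi$ is monotone, and hence maximal. Conversely, let $\phi$ be maximal and let $\chi\supseteq\phi$ have level $\alpha$. For $S=\{(q,\chi(q))\}$, the procedure $\phi\cup\gamma_S$ is monotone and has level $\alpha$ by (\ref{box}). So it equals $\phi$, and $\chi(q)=\phi(q)$.

For $k=1$ the restrictions in Step 2 are therefore admissible, and the last paragraph of that step does not need the $\phi^l$ to be monotone. This completes (a) and (b).

\emph{Step 6: existence in (c).} The argument parallels the closure and domination results of Vovk et al. (2022, Section 2) for merging functions. Call a collection of pairs $(q,F)\in[0,1]^N\times\F$ \emph{safe} if $\gamma_S$ has level $\alpha$ for each finite subcollection $S$. By (\ref{box}), the graph of a level $\alpha$ procedure $\chi$ is safe. By Zorn's lemma it lies in a safe collection $\mathcal S$ that cannot be enlarged.

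For $F\in\F$, let $E_F$ be the closure of the union of the boxes $[0,q]$ with $(q,F)\in\mathcal S$. Put $\bar\chi(p)=\bigcup\{F:p\in E_F\}$. This is a monotone procedure with closed rejection regions, and it contains $\chi$.

Fix $T\neq\emptyset$, and consider the closed lower set $K=\{x\in[0,1]^T:\bar\chi|_T(x)\ne\emptyset\}$. To prove that $\bar\chi$ has level $\alpha$, it suffices to show that $P(u_T\in K)\le\alpha$ whenever the law of $u$ is in $\Q$. Let $\lambda,\delta\in(0,1)$. Each point of the compact set $\lambda K\cap[\delta,1]^T$ is strictly below a point of $K$ in all coordinates. It is therefore strictly below $q_T$ for some $(q,F)\in\mathcal S$ with $F\cap T\ne\emptyset$. By compactness finitely many such pairs suffice. Safety, applied to $p=(u_T,0)$, gives $P(u_T\in\lambda K\cap[\delta,1]^T)\le\alpha$. Letting $\delta\downarrow0$ gives $P(u_T\in\lambda K)\le\alpha$.

If $u$ has a density, let $\lambda\uparrow1$ and note that $K\setminus\lambda K$ has volume at most $1-\lambda^{|T|}$. Under arbitrary dependence, use an independent coin to put $u'=\lambda u$ with probability $\lambda$, and $u'=\lambda\mathbf 1+(1-\lambda)u$ otherwise. Then $u'$ has uniform margins, so $\lambda P(u_T\in K)\le P(u'_T\in\lambda K)\le\alpha$. Again let $\lambda\uparrow1$. In both cases $\bar\chi$ has level $\alpha$.

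If $\chi'\supseteq\bar\chi$ has level $\alpha$, then by (\ref{box}) the union of $\mathcal S$ with the graph of $\chi'$ is safe. That graph thus lies in $\mathcal S$, so $\chi'\subseteq\bar\chi$. Hence $\bar\chi$ is admissible.

\emph{Step 7: null sets.} Let $\psi$ be admissible with threshold $t\in(0,1)$. Obtain $p^t$ from $p$ by setting to zero all coordinates that are at most $t$, and put $\psi'(p)=\psi(p^t)\supseteq\psi(p)$. Suppose $\psi'(p)$ meets $T$. Then it meets a fixed core $B$ of $T$, and we claim that $\psi|_B(p_B)\ne\emptyset$. If $p_b\le t$ for some $b\in B$, the threshold gives $F_b\subseteq\psi(p_B,0)$. Otherwise $p^t\ge(p_B,0)$, and monotonicity applies. So $\psi'$ has level $\alpha$, and $\psi'=\psi$.

Consequently, a rejection region of $\psi$ that contains $p$ contains the box $\prod_i[0,\max(p_i,t)]$. These regions are thus unions of boxes with positive sides. Let $\chi$ have level $\alpha$ and contain $\psi$ almost everywhere. The procedure $\bar\chi$ of Step 6 has closed rejection regions, so it contains $\psi$ everywhere. Hence $\chi\subseteq\bar\chi=\psi$. \hfill$\Box$

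\subsection*{Proof of Theorem 3}

If every $k$-free set lies in some $D_l$, then (\ref{kvalid}) shows that $C$ is valid in every model. Steps 1--4 above prove the statement on monotone procedures.

Suppose instead that a $k$-free set $B$ lies in no $D_l$. Choose $y\le1/|B|$ with $(|B|-1)y\le\alpha<|B|y$. Select each $b\in B$ with probability $y$ and put $X=(F_b\cap D_l)_l$; otherwise let $X$ be the array of empty sets. If $b\notin D_l$, then $|F_b\cap D_l\cap B|<k$. Hence $P(|X_l\cap B|\ge k)\le(|B|-1)y\le\alpha$. A faithful rule rejects at least $k$ members of $B$ with probability at least $|B|y>\alpha$. By the construction in the proof of Theorem \ref{Th1}, it is not valid.

For the size bound, let $B$ be $k$-free. For $h=1,\dots,k$, let $B_h$ be a core of $B\setminus(B_1\cup\dots\cup B_{h-1})$. If some $b\in B$ lay in no $B_h$, then $F_b$ would contain $b$ and meet each of the disjoint sets $B_h$. This contradicts $|F_b\cap B|=k$. So $|B|\le kd$. For $d$ disjoint serial chains of length $k$, the largest free sets have size $d$ and $N$ itself is $k$-free. \hfill$\Box$

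\subsection*{Proof of Corollary 1}

On one hypothesis, a monotone level $\alpha$ procedure can reject only when $p\le\alpha$. So rejecting exactly when $p\le\alpha$ is the only admissible procedure.

On a free pair $\{a,b\}$ we use a two-variable argument; compare the case of two $p$-values in Vovk et al. (2022). For $w\in[0,1]$, let $\phi_w$ be the weighted Holm test that rejects $i$ when $p_i\le\alpha$ and $p\in K_w=\{p_a\le w\alpha\}\cup\{p_b\le(1-w)\alpha\}$. It has level $\alpha$. Let $\phi$ be any monotone level $\alpha$ procedure on the pair, and put $K=\{p:\phi(p)\ne\emptyset\}$.

Suppose that $K$ lies in no $K_w$. Then each point of the segment $\{(s,\alpha-s):0\le s\le\alpha\}$ is strictly below a point of $K$. By compactness, $K$ contains $\{(s,\beta-s):0\le s\le\beta\}$ for some $\beta\in(\alpha,1)$. Take $u_a$ uniform, and put $u_b=\beta-u_a$ if $u_a\le\beta$ and $u_b=u_a$ otherwise. Both are uniform, and the FWER is at least $\beta$. This is a contradiction.

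So $K\subseteq K_w$ for some $w$. Restricting to singletons shows that $i\in\phi(p)$ implies $p_i\le\alpha$. Hence $\phi\subseteq\phi_w$. For $w<w'$, the points $(w'\alpha,1)$ and $(1,(1-w)\alpha)$ show that neither of $\phi_w$ and $\phi_{w'}$ contains the other. So the $\phi_w$ are exactly the maximal, and hence the admissible, procedures on the pair.

Distinct maximal free sets share at most one index, and every $\phi_w$ restricts to the test $p_i\le\alpha$. So all choices are compatible, and Theorem \ref{Th2} applies. \hfill$\Box$

\subsection*{Proof of Theorem 4}

On a free set $D$, let $\phi^D$ reject $i$ when $\min_{b\in B}p_b\le t_B$ for all $B$ with $i\in B\subseteq D$. This closed test is monotone and has level $\alpha$. Also $\phi^D|_A=\phi^A$, so these procedures are compatible. Applying $C$ to them over the maximal free sets gives (\ref{holm}). By Theorem \ref{Th2} and Step 5 of its proof, it remains to show that $\phi^D$ is maximal. For Holm's test this is noted by Goeman et al. (2021); we include a proof for both models.

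Suppose that $\chi\supseteq\phi^D$ is monotone of level $\alpha$ and $i\in\chi(q)\setminus\phi^D(q)$. Then some $B\ni i$ has $t:=\min_{b\in B}q_b>t_B$, and $\chi|_B$ makes a rejection on $[0,t]^B$. It also makes one whenever $\min_{b\in B}p_b\le t_B$. Indeed, $t_A\ge t_B$ for $A\subseteq B$, so $\phi^B$ then rejects the hypothesis with the smallest $p$-value.

Under a positive density, the union of these two events has probability greater than $\alpha$. Under arbitrary dependence, construct $p_B$ as follows. For each $b\in B$, with probability $t_B$ put $p_b=t_B$ and all other coordinates equal to $1$. With probability $\eta=\min(t-t_B,1-\alpha)$ put all coordinates equal to $t$. Otherwise put them all equal to $1$. This vector is null on $B$, and the FWER is at least $\alpha+\eta$. Both cases contradict the level of $\chi$.

For the remaining parts we use one inequality. Let $\psi$ have level $\alpha$ under arbitrary dependence. Suppose that for each $b\in T$ there is a point $q^b$ with $b\in\psi(q^b)$ and $q^b_a=1$ for all $a\in T\setminus\{b\}$. Then
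\begin{equation}\label{probe}
\sum_{b\in T}q^b_b\le\alpha .
\end{equation}
Otherwise, choose $y_b\in[0,q^b_b]$ with sum in $(\alpha,1]$. Put $p=q^b$ with probability $y_b$, and $p=\mathbf 1$ with the remaining probability. This vector is null on $T$, and its FWER exceeds $\alpha$. Below, $q(F,t)$ denotes the point equal to $t$ on $F$ and to $1$ elsewhere.

(a) The threshold $\alpha/d$ is clear from (\ref{holm}). If a level $\alpha$ procedure has threshold $t\le1$, apply (\ref{probe}) to a free set of size $d$ with $q^b=q(F_b,t)$. This gives $dt\le\alpha$.

(b) Write $j\preceq i$ if $j=i$ or a chain of gates makes $i$ require $j$. The smallest permitted set containing $i$ is $\{j:j\preceq i\}$. So the free sets are the antichains of this preorder. Ordering equivalent elements by index gives a partial order with the same antichains. Let $w(i,t)$ be the largest size of an antichain among the elements $j$ that are incomparable with $i$ and have $p_j\ge t$. Then $i$ fails the condition inside the braces in (\ref{holm}) exactly when $t(1+w(i,t))>\alpha$ for some $t\in\{p_1,\dots,p_n\}$ with $t\le p_i$. The largest size of an antichain is computable by bipartite matching (Dilworth, 1950; Fulkerson, 1956). At most $n^2$ such computations and one application of $A\mapsto A^\circ$ suffice.

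(c) Given a graph $(V,E)$, let $N=V\cup E\cup\{z\}$. Impose the gate $(\{e\},\{a,b\})$ for each edge $e=ab$. A set is free exactly when it contains no triple $\{e,a,b\}$ of this form. A set meeting all these triples can be turned into a vertex cover, of no larger size, by replacing each edge with an endpoint. So $n-d$ is the size of a minimum vertex cover, which is NP-hard to compute (Karp, 1972).

Let $\psi$ have level $\alpha$ and threshold $\alpha/d$, let $s\in\{1,\dots,n\}$, and put $q^z=q(\{z\},\alpha/s)$. If $s\ge d$, then $z\in\psi(q^z)$. Conversely, suppose $z\in\psi(q^z)$. A free set of size $d$ contains $z$. Apply (\ref{probe}) to it, with $q^b=q(F_b,\alpha/d)$ for $b\ne z$. This gives $(d-1)\alpha/d+\alpha/s\le\alpha$, so $s\ge d$. Thus $n$ evaluations of $\psi$ determine $d$.

(d) Let $a(G)$ be the independence number of a graph $G$ on a set $V$ of $v$ vertices. For every $\delta>0$, it is NP-hard to distinguish $a(G)\le v^\delta$ from $a(G)\ge v^{1-\delta}$ (Zuckerman, 2007). Our reduction adapts the graph product technique of Chalermsook et al. (2013).

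We may assume that $\epsilon\in(0,1)$ is rational. Fix an integer $r\ge4/\epsilon$, and order $N=V^r$ linearly, so that $n=v^r$. Write $i\sim j$ if $i_h$ and $j_h$ are adjacent in $G$ for some coordinate $h$. Impose the gate $(\{i\},\{j^0,\dots,j^r\})$ whenever $j^0,\dots,j^r$ all precede $i$, $j^0\sim i$, and $j^h_h=i_h$ for $h=1,\dots,r$. There are at most $n^{r+2}$ gates.

Each set $W_b=\{b\}\cup\{i:i\sim b\}$ is permitted. For a gate with $i=b$ we have $j^0\in W_b$. For a gate with $i\sim b$ through coordinate $h$ we have $j^h\in W_b$.

Next, $d\le a(G)^r+rv$. Let $B$ be free. For each coordinate and each value in $V$, remove the first member of $B$ having that value in that coordinate. This removes at most $rv$ members. Suppose two remaining members satisfy $j\sim i$, with $j$ preceding $i$. Taking $j^0=j$ and suitable removed members as $j^1,\dots,j^r$ gives a gate $(\{i\},J)$ with $J\subseteq B\setminus\{i\}$. This contradicts freeness. So each coordinate projection of the remaining members is independent in $G$, and there are at most $a(G)^r$ of them.

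Let $\psi$ have level $\alpha$ and threshold $\alpha/(dn^{1-\epsilon})$. Put $M=\lceil n^{1-\epsilon/2}\rceil$ and $q^b=q(W_b,\alpha/M)$, and let $v$ be large.

Case I: $a(G)\le v^{\epsilon/4}$. Then $d\le(1+r)n^{\epsilon/4}$, so $dn^{1-\epsilon}\le M$. Hence $b\in\psi(q^b)$ for all $b$.

Case II: $a(G)\ge v^{1-\epsilon/4}$. Let $T=U^r$ for a largest independent set $U$. Then $W_b\cap T=\{b\}$ for $b\in T$, and $|T|\ge n^{1-\epsilon/4}>M$. By (\ref{probe}), $b\notin\psi(q^b)$ for some $b$.

So $n$ evaluations of $\psi$ distinguish the two cases. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Stat. Med.} 28, 586--604.
\item Chalermsook, P., Laekhanukit, B. and Nanongkai, D. (2013). Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. \emph{Proc. SODA 2013}.
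\item Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \emph{Ann. Math.} 51, 161--166.
\item Dmitrienko, A. and Tamhane, A. C. (2013). General theory of mixture procedures for gatekeeping. \emph{Biom. J.} 55, 402--419.
\item Dmitrienko, A., Wiens, B. L., Tamhane, A. C. and Wang, X. (2007). Tree-structured gatekeeping tests in clinical trials with hierarchically ordered multiple objectives. \emph{Stat. Med.} 26, 2465--2478.
\item Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. \emph{Proc. Amer. Math. Soc.} 7, 701--702.
\item Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49, 1218--1238; arXiv:1901.04885.
\item Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of familywise error control. \emph{Ann. Statist.} 38, 3782--3810.
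\item Gordon, A. Y. and Salzman, P. (2008). Optimality of the Holm procedure among general step-down multiple testing procedures. \emph{Statist. Probab. Lett.} 78, 1878--1884.
\item Guo, W. and He, L. (2026). Graphical multiple testing with $k$-FWER control: a compatibility-based closure framework. arXiv:2612.19930.
\item Hartog, W. and Lei, L. (2025). Family-wise error rate control with e-values. arXiv:2501.09015.
\item Helmbold, D., Sloan, R. and Warmuth, M. K. (1990). Learning nested differences of intersection-closed concept classes. \emph{Mach. Learn.} 5, 165--196.
\item Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6, 65--70.
\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.
\item Li, B. and Guo, W. (2026). Weighted Holm procedures: theory, properties, and recommendations. arXiv:2604.20016.
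\item Li, H. and Zhou, H. (2017). The covering principle: a new approach to address multiplicity in hypotheses testing. arXiv:1707.06706.
\item Li, H. and Zhou, H. (2018). Covering principle: a new approach to address multiplicity in hypothesis testing. \emph{Proc. Joint Statistical Meetings 2018}.
\item Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 655--660.
\item Meijer, R. J. and Goeman, J. J. (2015). A multiple testing method for hypotheses structured in a directed acyclic graph. \emph{Biom. J.} 57, 123--143.
\item Meinshausen, N. (2008). Hierarchical testing of variable importance. \emph{Biometrika} 95, 265--278.
\item Romano, J. P., Shaikh, A. and Wolf, M. (2011). Consonance and the closure method in multiple testing. \emph{Int. J. Biostat.} 7(1).
\item Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. \emph{J. Amer. Statist. Assoc.} 81, 826--831.
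\item Sonnemann, E. (2008). General solutions to multiple testing problems. \emph{Biom. J.} 50, 641--656.
\item Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging $p$-values under arbitrary dependence. \emph{Ann. Statist.} 50, 351--375; arXiv:2007.14208.
\item Westfall, P. H. and Young, S. S. (1993). \emph{Resampling-Based Multiple Testing}. Wiley.
\item Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
\item Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.} 3, 103--128.
\end{list}}

\end{document}
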